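# Selecting the Debiasing Penalty of High-Dimensional M-Estimators without a Sparse Debiasing Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiasing an $\ell_1$-penalized M-estimator involves a second, weighted LASSO, whose target is routinely assumed to be sparse. We determine which penalties in this second step give valid inference when that assumption is dropped. For the logit model, a penalty of the customary order $\sqrt{\ln p/n}$ works, so the standard estimator needs neither a sparse inverse Hessian nor sample splitting. For every other smooth link, probit included, the same penalty has worst-case coverage tending to zero, and the penalty must be of larger order than $n^{-1/4}$. Penalties just above that order work for general convex losses, even under misspecification. Replacing observed by expected Hessian weights extends the logit result to probit and ordered response models.

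## 1 Introduction

Inference on one coefficient of a high-dimensional model is commonly carried out by debiasing an $\ell_1$-penalized estimator, as in Zhang and Zhang (2014) and van de Geer et al. (2014). This takes two penalty parameters, one for the model and one for an auxiliary regression. Chetverikov and Sørensen (2021, henceforth CS) choose the first just large enough to dominate the score, and suggest the same principle for the second. In this paper, we ask which second penalties are valid if the auxiliary regression is not sparse.

We observe $n$ independent copies of $(X,Y)$, where $X=(D,W^\top)^\top\in\mathbb R^p$. For a loss $m$ that is convex in its first argument, let
$$\theta_0=(\beta_0,\gamma_0^\top)^\top=\arg\min_\theta \mathrm E[m(X^\top\theta,Y)].$$
Algorithm 5.1 of CS estimates $\beta_0$ in three steps. Step 1 computes an $\ell_1$-penalized M-estimator ($\ell_1$-ME) $\tilde\theta=(\tilde\beta,\tilde\gamma^\top)^\top$. Step 2 uses the weights $\tilde w_i=m''(X_i^\top\tilde\theta,Y_i)$ to compute
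$$\tilde\mu\in\arg\min_\mu\big\{\mathbb E_n[\tilde w_i(D_i-W_i^\top\mu)^2]+\lambda\|\mu\|_1\big\}.\tag{1.1}$$
Step 3 sets $\tilde U_i=m'(X_i^\top\tilde\theta,Y_i)$, $\hat r_i=D_i-W_i^\top\tilde\mu$ and
$$\hat\beta=\tilde\beta-\frac{\mathbb E_n[\tilde U\hat r]}{\hat J},\qquad \hat J=\mathbb E_n[\tilde w\hat rD].$$
Inference is based on $T_n=\sqrt n(\hat\beta-\beta_0)/\hat\sigma$, where $\hat\sigma^2=\hat V/\hat J^2$ and $\hat V=\mathbb E_n[\tilde U^2\hat r^2]$.

The target of (1.1) is the *debiasing vector* $\mu_0$, the coefficient in the population regression of $D$ on $W$ with weight $m''(X^\top\theta_0,Y)$. CS (Remark 6.1) raise the question of whether it inherits sparsity from $\theta_0$, and confirm this in their Gaussian designs. In general it does not. Example 3 below has orthonormal regressors, one non-zero coefficient, and a $\mu_0$ that can be fully dense.

Our answer is complete for binary response. Let $s$ be the sparsity of $\theta_0$, write $L=\ln(pn)$, and consider penalties above a large multiple of $\sqrt{L/n}$.

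| Link | $T_n$ is uniformly asymptotically $\mathrm N(0,1)$ iff | Such a $\lambda$ exists iff |
|---|---|---|
| Logistic | $\lambda s\sqrt L\to0$ | $s=o(\sqrt n/L)$ |
| Any other smooth link | $\lambda s\sqrt L\to0$ and $n^{1/4}\lambda\to\infty$ | $s=o(n^{1/4}/\sqrt L)$ |

The two rows differ because non-logistic weights depend on the outcome. Every control selected in (1.1) then lets $\hat r_i$ respond to $Y_i$, which can add a bias of order $1/n$. The number of selected controls can be of order $\lambda^{-2}$.

The positive results go beyond binary response. For a general loss, it suffices that $\sum_j\min\{1,\mu_{0,j}^2/\lambda^2\}=o(\sqrt n)$, which is automatic when $n^{1/4}\lambda\to\infty$. In correctly specified models with outcome-free weights, no condition on $\mu_0$ is needed at all.

The analyses known to us of this estimator and its close relatives in nonlinear models limit the sparsity of $\mu_0$ to at most $\sqrt n$ divided by a power of $\ln p$; see van de Geer et al. (2014), Belloni, Chernozhukov and Wei (2016), Ning and Liu (2017) and CS. In linear regression the restriction is unnecessary, because the auxiliary regression involves only the regressors (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). For generalized linear models, Xia, Nan and Li (2020) argue that it is both important and hard to justify. Existing ways around it change the estimator, by reweighting the score (Guo et al., 2021; Cai, Guo and Ma, 2023) or splitting the sample (Vazquez and Nan, 2023). We show that the logit estimator needs no change.

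Two ideas below are borrowed. Comparing the LASSO with its population version follows van de Geer (2018, 2019), who also showed that a non-sparse precision matrix can lower the variance of the debiased linear estimator. The bias we find is an own-observation bias of the kind studied, without selection, by Newey and Smith (2004) and Cattaneo, Jansson and Ma (2019).

Section 2 gives examples. Section 3 treats general losses, and Section 4 treats outcome-free weights. Section 5 shows that the conditions are sharp. Proofs are in the appendices.

### Notation

Primes denote derivatives in the first argument. We put
$$U=m'(X^\top\theta_0,Y),\qquad w=m''(X^\top\theta_0,Y),\qquad H=\mathrm E[wXX^\top],$$
so that $\mu_0=H_{WW}^{-1}H_{WD}$. With $r_0=D-W^\top\mu_0$, the asymptotic variance in CS is $\sigma_0^2=\mathrm E[U^2r_0^2]/(\mathrm E[wr_0^2])^2$.

We write $\mathbb E_n$ for the sample mean, $\|f\|_{n,q}=(\mathbb E_n|f|^q)^{1/q}$, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\eta=\sqrt{L/n}$. The distribution of the data may change with $n$. The relation $\lesssim_{\mathrm P}$ means that the ratio is bounded in probability, and "wpa1" means with probability approaching one.

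## 2 Examples

**Example 1 (Binary Response).** Let $\mathrm P(Y=1\mid X)=F(X^\top\theta_0)$ and let $m$ be the negative log-likelihood. We call the distribution function $F$ a *smooth link* if it has a positive density $f$ and $m''$ is non-negative, bounded and Lipschitz. Logit and probit qualify (CS, Appendix A.2). Given $X^\top\theta_0=t$, both $w$ and $U^2$ have mean $\omega(t)$, and $Uw$ has mean $\chi(t)$, where
$$\omega=\frac{f^2}{F(1-F)},\qquad \chi=f\cdot\{m''(\cdot,0)-m''(\cdot,1)\}=f\cdot\Big(\ln\frac F{1-F}\Big)''.$$
Hence $\chi\equiv0$ exactly when $F$ is logistic up to location and scale. In that case $m''(t,y)=\omega(t)$. The function $\omega$ is never constant, since $\int_{\mathbb R}\sqrt\omega=\pi$. ∎

**Example 2 (Other Losses).** The ordered logit, ordered probit, expectile and trimmed least squares losses of CS (Section 2) have second derivatives that generally depend on the outcome. For the last two, $m''$ also jumps at finitely many points. ∎

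**Example 3 (Dense Debiasing Vector).** Take a smooth link and numbers $t_\pm$ with $\omega(t_+)>\omega(t_-)$. If the link is not logistic, choose them so that $\chi$ is non-zero at one of them. Let $\varepsilon_0,\dots,\varepsilon_{p-1}$ be independent random signs, and let $Z=t_\pm$ when $\varepsilon_1=\pm1$. Put $\tau=(\mathrm EZ^2)^{1/2}$. For any unit vector $u\in\mathbb R^{p-1}$ with $u_1=0$, define
$$W_1=Z/\tau,\qquad W_j=\sqrt{1+\varepsilon_0}\,\varepsilon_j\quad(j\ge2),\qquad D=\frac{\varepsilon_1u^\top W+\varepsilon_0\operatorname{sgn}\chi(Z)}{\sqrt2},$$
with $\operatorname{sgn}0=1$. Let $\theta_0=(0,\tau,0,\dots,0)^\top$, so that $X^\top\theta_0=Z$.

Then $X$ is sub-Gaussian uniformly in $p$ and $u$, and $\mathrm E[XX^\top]$ is the identity. The matrix $H_{WW}$ is diagonal, with all diagonal entries but the first equal to $\bar\omega=\mathrm E\,\omega(Z)$. Therefore
$$\mu_0=\kappa u,\qquad \kappa=\frac{\omega(t_+)-\omega(t_-)}{2\sqrt2\,\bar\omega}>0 .$$
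Sparsity of $\theta_0$ and of $(\mathrm E[XX^\top])^{-1}$ thus places no limit on the support of $\mu_0$. ∎

## 3 Inference under a General Loss

We use the following assumptions, in which $K$ is a constant.

**Assumption 3.1 (Regressors and Residual).** We have $\mathrm E[UX]=0$, $\|U\|_{\psi_2}\le K$, and $\|X^\top v\|_{\psi_2}\le K\|v\|_2$ for all $v$. The eigenvalues of $H$ and $\mathrm E[U^2XX^\top]$ are at least $1/K$. Also, $L^4=o(n)$.

**Assumption 3.2 (Loss).** Each $m'(\cdot,y)$ is non-decreasing and $K$-Lipschitz. There is a finite set $\mathcal K(y)$ such that $m''(\cdot,y)$ is $K$-Lipschitz on every interval disjoint from $\mathcal K(y)$. We set $m''=0$ on $\mathcal K(y)$. For all $x>0$, $\mathrm P(\operatorname{dist}(X^\top\theta_0,\mathcal K(Y))\le x)\le Kx$.

We call the loss *smooth* if every $\mathcal K(y)$ is empty. Assumption 3.2 parallels Assumptions 5.3 and 5.4 of CS and accommodates Examples 1 and 2. Our tail conditions are stronger than their moment conditions. We do not require $\mathrm E[U\mid X]=0$.

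**Assumption 3.3 (First Step).** For a non-random sequence $s\ge1$,
$$\|\tilde\theta-\theta_0\|_2\lesssim_{\mathrm P}\sqrt s\,\eta,\qquad\|\tilde\theta-\theta_0\|_1\lesssim_{\mathrm P}s\eta,\qquad\|\tilde\theta\|_0\lesssim_{\mathrm P}s .$$

These are the usual properties of an $\ell_1$-ME with a score-dominating penalty of order $\eta$, under exact or approximate sparsity. See Theorem 3.1 and Lemma C.4 of CS, or Lemma A.1 below.

Our positive results concern non-random penalties satisfying
$$\lambda\ge C_0\eta\quad\text{and}\quad\lambda s\sqrt L\to0,\tag{3.1}$$
where $C_0$ is a sufficiently large constant depending only on $K$. Define the effective sparsity
$$k(\lambda)=\sum_j\min\{1,\mu_{0,j}^2/\lambda^2\}.$$
Let $\bar\mu$ minimize $\mathrm E[w(D-W^\top\mu)^2]+\lambda\|\mu\|_1$. Put $\bar r=D-W^\top\bar\mu$ and $\bar\sigma^2=\mathrm E[U^2\bar r^2]/(\mathrm E[w\bar rD])^2$.

**Theorem 3.1 (Asymptotic Distribution: General Loss).** *Let Assumptions 3.1–3.3 and (3.1) hold, and suppose that $k(\lambda)=o(\sqrt n)$. If the loss is not smooth, suppose also that $sL\ln^3n=o(\sqrt n)$. Then $T_n\to_d\mathrm N(0,1)$. Moreover, $\hat\sigma-\bar\sigma\to_{\mathrm P}0$, and $\bar\sigma$ is bounded and bounded away from zero.*

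The proof shows that $\|\mu_0\|_2$ is bounded. Since $k(\lambda)\le\min\{\|\mu_0\|_0,\|\mu_0\|_2^2/\lambda^2\}$, two special cases follow.

**Corollary 3.1.** *Under Assumptions 3.1–3.3, $T_n\to_d\mathrm N(0,1)$ in either of the following cases:*

1. *$n^{1/4}\lambda\to\infty$ and $\lambda s\sqrt L\to0$, with no restriction on $\mu_0$;*
2. *the loss is smooth, $\lambda=C_0\eta$, $sL=o(\sqrt n)$ and $\|\mu_0\|_0=o(\sqrt n)$.*

**Remark 3.1 (Comparison with CS).** Theorem 5.1 of CS requires the $\ell_1$ errors of both $\tilde\theta$ and $\tilde\mu$ to be $o_{\mathrm P}(n^{-1/4})$. A penalty as in case 1 exists exactly when $s\eta=o(n^{-1/4})$. Their condition on $\tilde\theta$ alone is therefore enough, once the second penalty is raised. ∎

**Remark 3.2 (Variance).** The first-order conditions give $\mathrm E[w\bar rD]=\mathrm E[w\bar r^2]+\lambda\|\bar\mu\|_1/2$. If $\mathrm E[U^2\mid X]=\mathrm E[w\mid X]$, it follows that $\bar\sigma^2\le1/\mathrm E[w\bar r^2]\le\sigma_0^2$. In likelihood models, the larger penalty does not lengthen the confidence interval asymptotically. ∎

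## 4 Inference with Outcome-Free Weights

We next remove the condition on $k(\lambda)$.

**Assumption 4.1 (Expected Weights).** The loss is smooth. Conditionally on $X$, the residual $U$ has mean zero and sub-Gaussian norm at most $K$. There is a known $K$-Lipschitz function $\omega:\mathbb R\to(0,K]$ such that $\mathrm E[w\mid X]=\omega(X^\top\theta_0)$.

This holds in correctly specified binary and ordered logit and probit models, with $\omega$ the Fisher information for the index. In the logit cases $U$ is bounded. In the probit cases $-U$ is a conditional expectation of the latent normal error.

**Theorem 4.1 (Asymptotic Distribution: Outcome-Free Weights).** *Let Assumptions 3.1–3.3 and 4.1 and (3.1) hold, and use $\tilde w_i=\omega(X_i^\top\tilde\theta)$ in Steps 2 and 3. Then, with no restriction on $\mu_0$,*
$$T_n\to_d\mathrm N(0,1)\quad\text{and}\quad\hat\sigma\lesssim_{\mathrm P}1.$$
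*If also $\mathrm E[U^2\mid X]=\mathrm E[w\mid X]$, then $\hat\sigma\le\sigma_0+o_{\mathrm P}(1)$.*

**Remark 4.1 (Logit and Probit).** For logit, this is the unmodified algorithm. For probit, it replaces a Newton step by a Fisher scoring step. In both cases $s=o(\sqrt n/L)$ suffices, even though $\tilde\mu$ need not be consistent for $\mu_0$. ∎

## 5 Sharpness

In this section, we return to the weights $\tilde w_i=m''(X_i^\top\tilde\theta,Y_i)$ and consider binary response.

### 5.1 Bias under Score Domination

The score of (1.1) at the true parameters is $-2\mathbb E_n[wr_0W]$. We allow any penalty, possibly data-dependent, such that for some constants $c_0>1$ and $c_1>0$,
$$\lambda\ge\max\{2c_0\|\mathbb E_n[wr_0W]\|_\infty,\ c_1\eta\}\quad\text{wpa1}.\tag{5.1}$$
The rules suggested by CS aim at such domination with $\lambda$ of order $\eta$. We also allow their optional refit of $\tilde\mu$ by unpenalized weighted least squares on its support.

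**Theorem 5.1 (Asymptotic Bias).** *Consider Example 3 with $u=k^{-1/2}1_S$, where $|S|=k$ and $k/\sqrt n\to b\in(0,\infty)$. Let $L^4=o(n)$, let Assumption 3.3 hold with $s=1$, and let (5.1) hold with $\sqrt k\lambda\to_{\mathrm P}l\in[0,\bar\omega\kappa]$. Then*
$$T_n\to_d\mathrm N\Big(\frac{b\,\mathrm E|\chi(Z)|}{\bar\omega\sqrt{2V}},\,1\Big),\qquad V=\mathrm E\big[\omega(Z)\{(\varepsilon_1/\sqrt2-\kappa_*)^2+1/2\}\big],$$
*where $\kappa_*=\kappa-l/(2\bar\omega)$ without refitting and $\kappa_*=\kappa$ with refitting.*

The mean is positive for every non-logistic link. Thus $o(\sqrt n)$ in Theorem 3.1 cannot be replaced by $O(\sqrt n)$.

### 5.2 The Set of Valid Penalties

Fix a smooth link $F$ and a constant $K$ that is sufficiently large given $F$. Let $\mathcal P_n$ consist of all binary response models with link $F$ and $\|\theta_0\|_0\le s$ that satisfy Assumption 3.1. We call a penalty sequence *uniformly valid* if
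$$\sup_{P\in\mathcal P_n}\sup_x|P(T_n\le x)-\Phi(x)|\to0 .$$

**Theorem 5.2 (Characterization).** *Let $p\ge n$, $L^4=o(n)$, and let $s\le\sqrt n$ be a positive integer. Let Step 1 be the $\ell_1$-ME with penalty $C_1\eta$, and let $\lambda\ge C_0\eta$ be non-random, where $C_0$ and $C_1$ are sufficiently large constants.*

1. *If $F$ is logistic, $\lambda$ is uniformly valid if and only if $\lambda s\sqrt L\to0$.*
2. *Otherwise, $\lambda$ is uniformly valid if and only if $\lambda s\sqrt L\to0$ and $n^{1/4}\lambda\to\infty$. Moreover, if $n^{1/4}\lambda\to0$, then $\inf_{P\in\mathcal P_n}P(|T_n|\le z)\to0$ for every $z$.*

**Remark 5.1 (Scope).** The designs in Theorem 5.1 violate the rate condition of CS, so there is no conflict with their theorem. Our positive results do not cover refitting or a data-dependent penalty in Step 2. They identify the order of $\lambda$ but not a finite-sample constant. ∎

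## Appendix A. Proofs for Statements in Main Text

The constants $c,C$ depend only on $K$ and, in Section A.3, on the link and $t_\pm$. Put $\delta=\tilde\theta-\theta_0$ and $\rho=\sqrt s\,\eta$. Under (3.1), and also in Theorem 5.1, we have $\rho=o(n^{-1/4})$. Lemma B.1(2) then gives
$$\|X^\top\delta\|_{n,4}\lesssim_{\mathrm P}\rho,\qquad\|X^\top\delta\|_{n,\infty}\lesssim_{\mathrm P}\sqrt n\rho^2=o(1).\tag{A.1}$$
The first-order conditions of (1.1) give
$$\mathbb E_n[\tilde w\hat rW]\in\tfrac\lambda2\,\partial\|\tilde\mu\|_1,\qquad\hat J=\mathbb E_n[\tilde w\hat r^2]+\tfrac\lambda2\|\tilde\mu\|_1.\tag{A.2}$$
With $R=\mathbb E_n[\hat r(\tilde U-U-\tilde wX^\top\delta)]$, the definition of $\hat\beta$ gives
$$\hat J(\hat\beta-\beta_0)=-\mathbb E_n[U\hat r]-\mathbb E_n[\tilde w\hat rW]^\top(\tilde\gamma-\gamma_0)-R.\tag{A.3}$$
Under (3.1), the middle term is at most $\lambda\|\delta\|_1/2=o_{\mathrm P}(n^{-1/2})$ in absolute value. When $\hat J>0$, $T_n$ equals (A.3) multiplied by $(n/\hat V)^{1/2}$.

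### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** We proceed in four steps.

*Step 1: The population problem.* Comparing objectives with $\mu=0$ shows that $\|\mu_0\|_2$, $\|\bar\mu\|_2$ and $\lambda\|\bar\mu\|_1$ are at most $C$. Likewise $\lambda\|\tilde\mu\|_1\le C$ wpa1. In particular, $\|\bar r\|_{\psi_2}\le C$.

Let $d=\mu_0-\bar\mu$ and $\bar g=\mathrm E[w\bar rW]=H_{WW}d$. Since $\bar g\in\frac\lambda2\partial\|\bar\mu\|_1$, we have $\bar g_jd_j\le\min\{\lambda|d_j|,\ \bar g_j\mu_{0,j}\}$. Use the first bound when $|\mu_{0,j}|>\lambda$ and the second otherwise. With $\|\bar g\|_2\le C\|d\|_2$, this gives
$$\|d\|_2^2/K\le\bar g^\top d\le C\lambda\sqrt{k(\lambda)}\,\|d\|_2 .$$
Hence $S=\{j:|\bar g_j|>\lambda/4\}$ has $|S|\le Ck(\lambda)=o(\sqrt n)$. This non-random set contains the support of $\bar\mu$.

Put $h=\tilde\mu-\bar\mu$. Because $L^4=o(n)$,
$$\eta\|h\|_1\le o(n^{-1/8})\|h\|_2+\eta\|h_{S^c}\|_1.\tag{A.4}$$

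*Step 2: The estimated weights.* Let $e_i$ be the supremum of $|m''(t,Y_i)-w_i|$ over $|t-X_i^\top\theta_0|\le|X_i^\top\delta|$. Let $I$ collect the observations for which this interval meets $\mathcal K(Y_i)$. Then $e_i\le K|X_i^\top\delta|+K1_I(i)$.

For a smooth loss, $I$ is empty. Otherwise, Lemma B.1(2) shows that all but $\lceil sL\rceil$ of the $|X_i^\top\delta|$ are uniformly $O_{\mathrm P}(\rho\sqrt{\ln n})$. Assumption 3.2 and Markov's inequality then give $|I|\lesssim_{\mathrm P}n\rho\sqrt{\ln n}$. In both cases,
$$\zeta:=|I|\ln(en)/n+\eta^2=o_{\mathrm P}(n^{-1/4}).$$
By Lemma B.1(1), wpa1 and for all $v$,
$$\|1_IX^\top v\|_{n,2}\le C(\sqrt\zeta\|v\|_2+\eta\|v\|_1),\qquad\|1_I\bar r\|_{n,2}\le C\sqrt\zeta.\tag{A.5}$$
Hölder's inequality, (A.1), (A.5) and (A.4) now yield
$$\begin{aligned}\mathbb E_n[e|\bar rW^\top h|]&\le O_{\mathrm P}(\rho)(\|h\|_2+\eta\|h\|_1)+C\zeta\|h\|_2+C\sqrt\zeta\,\eta\|h\|_1\\&\le o_{\mathrm P}(n^{-1/4})\|h\|_2+o_{\mathrm P}(\eta)\|h_{S^c}\|_1.\end{aligned}\tag{A.6}$$
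Next use $\tilde w\ge w-e$, Lemma B.1(3), (A.1) and (A.5), followed by (A.4) and $\|h\|_1\le C/\lambda$. Wpa1,
$$\mathbb E_n[\tilde w(W^\top h)^2]\ge2c\|h\|_2^2-C\eta^2\|h\|_1^2\ge c\|h\|_2^2-\frac{C\eta^2}{\lambda}\|h_{S^c}\|_1.\tag{A.7}$$

*Step 3: The distance to $\bar\mu$.* Write $\tilde g=\mathbb E_n[\tilde w\hat rW]$ and $\xi=(\mathbb E_n-\mathrm E)[w\bar rW]$. Since $\hat r=\bar r-W^\top h$,
$$\mathbb E_n[\tilde w(W^\top h)^2]+h^\top(\tilde g-\bar g)=h^\top\xi+\mathbb E_n[(\tilde w-w)\bar rW^\top h].$$
By monotonicity of subgradients, each $h_j(\tilde g_j-\bar g_j)$ is non-negative. For $j\notin S$ it is at least $\lambda|h_j|/4$.

A second-moment bound gives $\|\xi_S\|_2\lesssim_{\mathrm P}\sqrt{|S|/n}=o(n^{-1/4})$, and Lemma B.1(4) gives $\|\xi\|_\infty\le C\eta$ wpa1. Inserting (A.6) and (A.7), and taking $C_0$ large, we obtain wpa1
$$c\|h\|_2^2+\tfrac\lambda8\|h_{S^c}\|_1\le o_{\mathrm P}(n^{-1/4})\|h\|_2 .$$
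Therefore $\|h\|_2=o_{\mathrm P}(n^{-1/4})$ and $\eta\|h_{S^c}\|_1=o_{\mathrm P}(n^{-1/2})$. By (A.4) and Lemma B.1(2), $\|W^\top h\|_{n,4}=o_{\mathrm P}(n^{-1/8})$.

*Step 4: Conclusion.* The vector $\mathbb E_n[UW]$ obeys the same two bounds as $\xi$. Splitting over $S$ and $S^c$ gives $\mathbb E_n[UW^\top h]=o_{\mathrm P}(n^{-1/2})$.

Next, $|\tilde U-U-\tilde wX^\top\delta|\le2e|X^\top\delta|$, so
$$|R|\le C\|\hat r\|_{n,2}\|X^\top\delta\|_{n,4}^2+C\|1_I\hat r\|_{n,2}\|1_IX^\top\delta\|_{n,2}.$$
The first term is $O_{\mathrm P}(\rho^2)$. By (A.5), the second is $o_{\mathrm P}(n^{-1/8})\,o_{\mathrm P}(n^{-3/8})$. Thus (A.3) equals $-\mathbb E_n[U\bar r]+o_{\mathrm P}(n^{-1/2})$.

Each of $\|\tilde U-U\|_{n,4}$, $\|\hat r-\bar r\|_{n,4}$ and $\|e\|_{n,2}$ is $o_{\mathrm P}(1)$. By Hölder's and Chebyshev's inequalities,
$$\hat V=\mathrm E[U^2\bar r^2]+o_{\mathrm P}(1),\qquad\hat J=\mathrm E[w\bar rD]+o_{\mathrm P}(1).$$
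Both expectations lie in $[1/K,C]$. Since $U\bar r$ is centered with bounded third absolute moment, Lyapunov's theorem completes the proof. ∎

### A.2 Proofs for Section 4

For a constant $M$, let
$$\Theta_M=\{\theta:\|\theta\|_0\le Ms,\ \|\theta-\theta_0\|_2\le M\rho,\ \|\theta-\theta_0\|_1\le Ms\eta\}.$$
By Assumption 3.3, it suffices to argue on the event $\tilde\theta\in\Theta_M$ for each fixed $M$. The bounds (A.1) hold uniformly over $\Theta_M$. Covering each support separately gives a $1/n$-net of $\Theta_M$ in $\ell_1$ with $\exp\{O(sL)\}$ points.

**Proof of Theorem 4.1.** Write $\omega_\theta=\omega(X^\top\theta)$, $\omega_0=\omega_{\theta_0}$ and $\nu=\mathrm E[U^2\mid X]$. Let $r_\theta$ be the residual vector of (1.1) with weights $\omega_\theta$. It is unique and depends on the regressors only. Put $r^\circ=r_{\theta_0}$, and note that $\hat r=r_{\tilde\theta}$.

We work on the event $\mathcal G$ of Lemma B.1(1)–(3) for the weights $\omega_0$ and $\nu$. This event also depends on the regressors only.

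*Step 1: Stability.* Solve (1.1) with arbitrary weights $a\in[0,K]^n$, obtaining a residual $r$ and a support $B$. Comparison with $\mu=0$ gives $\mathbb E_n[ar^2]\le C$. By the first-order conditions and Lemma B.1(2),
$$\tfrac\lambda2\sqrt{|B|}=\|\mathbb E_n[arW_B]\|_2\le C(1+\eta\sqrt{|B|}).$$
Hence $\eta\sqrt{|B|}\le C/C_0$.

Let $v$ be $(1,-\mu^\top)^\top$ for such a solution $\mu$, or the difference of two vectors of this form. Then $\eta\|v\|_1\le\epsilon\|v\|_2$, where $\epsilon$ is as small as we wish once $C_0$ and $n$ are large. Lemma B.1 gives
$$\|X^\top v\|_{n,2}\le C\|v\|_2,\qquad\mathbb E_n[a(X^\top v)^2]\ge c\|v\|_2^2\tag{A.8}$$
for $a=\omega_0$ and $a=\nu$.

After reducing $c$, (A.8) holds for two further kinds of weights. It holds for $a=\omega_\theta$ with $\theta\in\Theta_M$, because $\|\omega_\theta-\omega_0\|_{n,\infty}\to0$ uniformly. It also holds for $\omega_0$ with one entry set to zero, because $(X_i^\top v)^2/n\le C\epsilon^2\|v\|_2^2$. The solutions for all these weights therefore have $\ell_2$ norm at most $C$, and $\|r_\theta\|_{n,2}\le C$.

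For $\theta,\vartheta\in\Theta_M\cup\{\theta_0\}$, monotonicity of subgradients gives
$$\mathbb E_n[\omega_\theta(r_\vartheta-r_\theta)^2]\le\mathbb E_n[(\omega_\theta-\omega_\vartheta)r_\vartheta(r_\vartheta-r_\theta)].$$
Combining this with (A.8), we find
$$\|r_\theta-r_\vartheta\|_{n,2}\le C\|r_\vartheta X^\top(\theta-\vartheta)\|_{n,2}.\tag{A.9}$$

*Step 2: Fourth moments.* Let $\mu^{(i)}$ be the minimum-norm solution for the weights $\omega_0$ with the $i$th entry set to zero. It is independent of $X_i$. Adding the optimality inequalities of this problem and the full one gives
$$|r_i^\circ|\le|D_i-W_i^\top\mu^{(i)}|.$$
On $\mathcal G$ we have $\|\mu^{(i)}\|_2\le C$, so sub-Gaussianity implies $\mathrm E[|r_i^\circ|^41_{\mathcal G}]\le C$. Thus $\|r^\circ\|_{n,4}\lesssim_{\mathrm P}1$. By (A.9) and (A.1),
$$\sup_{\theta\in\Theta_M}\|r_\theta-r^\circ\|_{n,2}\lesssim_{\mathrm P}\rho.\tag{A.10}$$

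*Step 3: Dependence on the outcomes.* Given the regressors, $\mathbb E_n[U(r_\theta-r^\circ)]$ is centered and sub-Gaussian with scale $C\|r_\theta-r^\circ\|_{n,2}/\sqrt n$. By (A.10) and a union bound, its largest absolute value over the net is $O_{\mathrm P}(\rho\sqrt{sL/n})=O_{\mathrm P}(\rho^2)$. By (A.9), passing from the net to $\Theta_M$ costs $O_{\mathrm P}(\sqrt L/n)$. Therefore
$$\mathbb E_n[U\hat r]=\mathbb E_n[Ur^\circ]+o_{\mathrm P}(n^{-1/2}).$$

*Step 4: Conclusion.* Since $m''$ and $\omega$ are Lipschitz,
$$|R|\le\|\mathbb E_n[(w-\omega_0)r^\circ X]\|_\infty\|\delta\|_1+C\|\hat r-r^\circ\|_{n,2}\|X^\top\delta\|_{n,2}+C\|\hat r\|_{n,2}\|X^\top\delta\|_{n,4}^2 .$$
Given the regressors, the $w_i-\omega_{0,i}$ are bounded and centered. Also $\max_j\|r^\circ X_j\|_{n,2}\lesssim_{\mathrm P}1$, by Step 2 and Lemma B.1(2). Hoeffding's inequality bounds the sup norm by $O_{\mathrm P}(\eta)$, so $R=O_{\mathrm P}(\rho^2)$. Hence (A.3) equals $-\mathbb E_n[Ur^\circ]+o_{\mathrm P}(n^{-1/2})$.

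The conditional variance of $\sqrt n\,\mathbb E_n[Ur^\circ]$ is $V^\circ=\mathbb E_n[\nu(r^\circ)^2]$, which lies in $[c,C]$ by (A.8). Step 2 supplies the conditional Lyapunov condition. Further,
$$\|\tilde U\hat r-Ur^\circ\|_{n,2}\le C\|X^\top\delta\|_{n,\infty}+\|U\|_{n,\infty}\|\hat r-r^\circ\|_{n,2}=o_{\mathrm P}(1).$$
A conditional Chebyshev inequality then gives $\hat V=V^\circ+o_{\mathrm P}(1)$. Finally, $\hat J\ge c$ by (A.2) and (A.8). This proves the first two claims.

For the last claim, use $\hat r^2\ge r_0^2+2r_0W^\top(\mu_0-\tilde\mu)$ and $\mathrm E[\omega_0r_0W]=0$. Lemma B.1(4) and Chebyshev's inequality yield
$$\mathbb E_n[\tilde w\hat r^2]=\mathbb E_n[\omega_0\hat r^2]+o_{\mathrm P}(1)\ge\mathrm E[wr_0^2]-C\eta\|\tilde\mu\|_1-o_{\mathrm P}(1).$$
So $\hat J\ge\mathrm E[wr_0^2]-o_{\mathrm P}(1)$ by (A.2). If $\nu=\omega_0$, then also $\hat V\le\hat J+o_{\mathrm P}(1)$. Hence $\hat\sigma^2\le1/\hat J+o_{\mathrm P}(1)\le\sigma_0^2+o_{\mathrm P}(1)$. ∎

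### A.3 Proofs for Section 5

Theorem 5.2 uses the following standard lemma, which we prove last.

**Lemma A.1 (First Step).** *Let Assumptions 3.1 and 3.2 hold with a smooth loss. Suppose that $\|\theta_0\|_0\le s$ and $sL=o(\sqrt n)$. Then the $\ell_1$-ME with penalty $C_1\eta$ satisfies Assumption 3.3 when $C_1$ is sufficiently large.*

**Proof of Theorem 5.1.** For $x\in\{0,\lambda\}$, put $\kappa_x=\kappa-x\sqrt k/(2\bar\omega)$ and $\bar r_x=D-\kappa_xu^\top W$. Define
$$\xi_x=(\mathbb E_n-\mathrm E)[wDW]-\kappa_x(\mathbb E_n-\mathrm E)[w(u^\top W)W],$$
$$\Delta_x=\mathbb E_n[(\tilde w-w)\bar r_xW],\qquad\Gamma=\mathbb E_n[\tilde wWW^\top]-H_{WW}.$$
Note that $\xi_0=\mathbb E_n[wr_0W]$. At $\mu=\kappa_xu+h$ we have
$$g:=\mathbb E_n[\tilde w(D-W^\top\mu)W]=\tfrac x21_S+\xi_x+\Delta_x-H_{WW}h-\Gamma h.\tag{A.11}$$

*Step 1: Bounds.* Let $A=S\cup\{1\}\cup\operatorname{supp}\tilde\gamma$, so that $|A\setminus S|\lesssim_{\mathrm P}1$. The bounds below hold separately for $D$ and $u^\top W$, so the randomness of $\kappa_x$ is harmless.

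By Lemma B.1(4), $\xi_x$ and $\mathbb E_n[UW]$ are $O_{\mathrm P}(\eta)$ in sup norm. Adding a second-moment bound on $S$ shows that their restrictions to $A$ are $O_{\mathrm P}(n^{-1/4})$ in $\ell_2$.

Apply (B.1) to all supersets of $S$ with boundedly many extra elements, and use $\|\tilde w-w\|_{n,\infty}\lesssim_{\mathrm P}L/\sqrt n$. This shows that the principal submatrices of $\Gamma$ on $A\cup\{j\}$ have operator norm $O_{\mathrm P}(n^{-1/4})$, uniformly in $j$.

By (A.1), $\|(\tilde w-w)\bar r_x\|_{n,2}\lesssim_{\mathrm P}\eta$, and hence $\|\Delta_{x,A}\|_2\lesssim_{\mathrm P}\eta$. Now fix $\theta$ in the net of $\Theta_M$ and a control $j\notin S\cup\{1\}$ that $\theta$ does not use. The sign $\varepsilon_j$ is independent of $(Y,Z,D,u^\top W,X^\top\theta,\varepsilon_0)$. Hoeffding's inequality and a union bound over the $e^{O(L)}$ such pairs give $\max_{j\notin A}|\Delta_{x,j}|\lesssim_{\mathrm P}\eta^2$.

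*Step 2: The solution.* First solve (1.1) over vectors supported on $A$, and write the solution as $\kappa_\lambda u+h$. Wpa1, $1_S$ is a subgradient of $\|\cdot\|_1$ at $\kappa_\lambda u$. Monotonicity and (A.11) then give
$$h^\top(H_{WW}+\Gamma)h\le h^\top(\xi_\lambda+\Delta_\lambda).$$
Thus $\|h\|_2\lesssim_{\mathrm P}n^{-1/4}$. Both $\|(\Gamma h)_A\|_2$ and $\|\Gamma h\|_\infty$ are therefore $O_{\mathrm P}(n^{-1/2})=o_{\mathrm P}(\eta)$.

Recall that $H_{WW}$ is diagonal, and note that $\|\xi_\lambda-\xi_0\|_\infty\lesssim_{\mathrm P}\lambda\sqrt k\,\eta=o_{\mathrm P}(\lambda)$. By (5.1),
$$\max_{j\notin A}|g_j|\le\frac{\lambda}{2c_0}+o_{\mathrm P}(\lambda)<\frac\lambda2\quad\text{wpa1}.$$
So the restricted solution is the unique solution of (1.1).

For $j\in S$, the inequality $g_j\le\lambda/2$ gives $h_j\ge-O_{\mathrm P}(\eta)$ uniformly. Since $\sqrt k\eta\to0$, all coefficients in $S$ are positive wpa1, and $g_S=\frac\lambda21_S$.

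If $\tilde\mu$ is refitted, the selected set still lies between $S$ and $A$. Write the refit as $\kappa_0u+h$. The normal equations give $g_S=0$ and $h^\top g=0$, and hence the same bounds on $h$.

Take $x=\lambda$ without refitting and $x=0$ with it. In both cases (A.11) gives
$$\|\bar\omega h_S-\xi_{x,S}\|_2\lesssim_{\mathrm P}\eta,\qquad\|g\|_\infty\lesssim_{\mathrm P}n^{-1/4}.$$

*Step 3: The bias.* The middle term of (A.3) is $O_{\mathrm P}(n^{-1/4}\eta)$, and $R=O_{\mathrm P}(\eta^2)$. Since $n^{1/4}\eta\to0$, Steps 1 and 2 give
$$\sqrt n\hat J(\hat\beta-\beta_0)=-\sqrt n\,\mathbb E_n[U\bar r_x]+\frac{\sqrt n}{\bar\omega}\,\mathbb E_n[UW_S]^\top\xi_{x,S}+o_{\mathrm P}(1).\tag{A.12}$$

For $q\in\{D,u^\top W\}$, consider $n^{-3/2}\sum_{i,j}\phi_i^\top\psi_j$, with the centered vectors $\phi=UW_S$ and $\psi=wqW_S-\mathrm E[wqW_S]$. The off-diagonal terms have mean zero and total variance at most $2\mathrm E[(\phi_1^\top\psi_2)^2]/n\le Ck/n$. The diagonal terms have total variance at most $Ck^2/n^2$. As $\|W_S\|_2^2=k(1+\varepsilon_0)$, their total mean is
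$$\frac k{\sqrt n}\,\mathrm E[\chi(Z)\,q\,(1+\varepsilon_0)].$$
The expectation is zero for $q=u^\top W$ and equals $\mathrm E|\chi(Z)|/\sqrt2$ for $q=D$. So the second term of (A.12) converges in probability to $b\,\mathrm E|\chi(Z)|/(\sqrt2\,\bar\omega)$.

Since $\kappa_x\to_{\mathrm P}\kappa_*$, the first term of (A.12) converges to $\mathrm N(0,V)$. Lemma B.1(2) gives $\|W^\top h\|_{n,4}=o_{\mathrm P}(1)$, so both $\hat V$ and $\hat J-\frac x2\|\tilde\mu\|_1$ converge in probability to $V>0$. The claim follows. ∎

**Proof of Theorem 5.2.** *Sufficiency.* Apply Lemma A.1 along an arbitrary sequence $P_n\in\mathcal P_n$. Then use Theorem 4.1 for the logistic link and Corollary 3.1(1) otherwise.

*Necessity of $n^{1/4}\lambda\to\infty$.* Let $F$ be non-logistic, and suppose that $n^{1/4}\lambda\to x<\infty$ along a subsequence. Choose $b>0$ with $x\sqrt b\le\bar\omega\kappa$. The designs of Theorem 5.1 belong to $\mathcal P_n$. Lemma A.1 gives Assumption 3.3 with $s=1$, and Lemma B.1(4) gives (5.1). Hence $T_n$ has a normal limit with positive mean. If $x=0$, then $b$ is arbitrary and the mean is proportional to $b$. This proves the claim about coverage.

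*Necessity of $\lambda s\sqrt L\to0$.* Otherwise, $\lambda s\sqrt L\ge5Kb$ along a subsequence for some $b>0$. Let $(W^\top,\varepsilon)^\top$ be standard normal. Fix a set $B$ of $s$ controls, and put
$$D=\frac b{s\sqrt L}1_B^\top W+\varepsilon,\qquad\beta_0=0,\qquad\gamma_0=\eta1_B.$$
Since $\|\gamma_0\|_2\to0$, these models eventually belong to $\mathcal P_n$.

Gaussian integration by parts gives
$$\mathrm E[(Y-F(0))X]=(f(0)+o(1))\,(b/\sqrt n,\ \eta1_B^\top)^\top .$$
As $m'(0,Y)$ is a constant negative multiple of $Y-F(0)$, Lemma B.1(4) shows that $\|\mathbb E_n[m'(0,Y)X]\|_\infty<C_1\eta$ wpa1. Then $\tilde\theta=0$.

By symmetry, $\mathrm E[m''(0,Y)DW_j]$ is zero for $j\notin B$. For $j\in B$, it equals
$$\frac b{s^2\sqrt L}\,\mathrm E[m''(0,Y)(1_B^\top W)^2]\in[0,\lambda/5].$$
So Lemma B.1(4) also gives $\tilde\mu=0$ wpa1. On these events,
$$T_n=\frac{\sqrt n\,\mathbb E_n[(Y-F(0))D]}{\|(Y-F(0))D\|_{n,2}}\to_d\mathrm N\big(b\sqrt{\omega(0)},\,1\big),$$
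and $\lambda$ is not uniformly valid. ∎

**Proof of Lemma A.1.** Wpa1, $\lambda_1=C_1\eta\ge2\|\mathbb E_n[UX]\|_\infty$. Let $Q(v)\ge0$ be the remainder in the first-order expansion of the sample loss at $\theta_0$ in the direction $v$. By convexity, every $v$ on the segment from $0$ to $\delta$ satisfies
$$Q(v)+\tfrac{\lambda_1}2\|v\|_1\le2\lambda_1\sqrt s\|v\|_2 .$$
In particular, $\|v\|_1\le4\sqrt s\|v\|_2$.

If $\|v\|_2=M\rho$ for a fixed $M$, Lemma B.1 gives $\|X^\top v\|_{n,\infty}=o(1)$ and then $Q(v)\ge c\|v\|_2^2$. This is impossible for $M>2C_1/c$, which proves both error bounds.

For $B=\operatorname{supp}\tilde\theta$, the first-order conditions give
$$\tfrac{\lambda_1}2\sqrt{|B|}\le\|\mathbb E_n[(\tilde U-U)X_B]\|_2\lesssim_{\mathrm P}\rho(1+\eta\sqrt{|B|}).$$
Since $\rho\to0$, it follows that $|B|\lesssim_{\mathrm P}s$. ∎

## Appendix B. Fundamental Tools

We use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $\xi_1,\dots,\xi_N\in\mathbb R^q$ be i.i.d. with bounded sub-Gaussian norm. With probability at least $1-2e^{-x}$,
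$$\Big\|\frac1N\sum_{i}\xi_i\xi_i^\top-\mathrm E[\xi_1\xi_1^\top]\Big\|_{\mathrm{op}}\le C\Big(\sqrt{\frac{q+x}N}+\frac{q+x}N\Big).\tag{B.1}$$

**Lemma B.1 (Design Bounds).** *Under Assumption 3.1, the following hold wpa1, simultaneously for all $v\in\mathbb R^p$.*

1. *For every non-empty $I\subseteq\{1,\dots,n\}$,*
$$\Big(\sum_{i\in I}(X_i^\top v)^2\Big)^{1/2}\le C\Big(\sqrt{|I|\ln(en/|I|)}\,\|v\|_2+\sqrt L\|v\|_1\Big).$$
2. *The $i$th largest of $|X_1^\top v|,\dots,|X_n^\top v|$ is at most $C(\sqrt{\ln(en/i)}\|v\|_2+\sqrt{L/i}\|v\|_1)$. Moreover, $\|X^\top v\|_{n,\infty}\le C\sqrt L\|v\|_1$ and*
$$\|X^\top v\|_{n,2}\le C(\|v\|_2+\eta\|v\|_1),\qquad\|X^\top v\|_{n,4}\le C(\|v\|_2+n^{1/4}\eta\|v\|_1).$$
3. *For a given weight $a=a(X,Y)\in[0,C]$ such that $\mathrm E[aXX^\top]$ has eigenvalues at least $1/K$,*
$$\mathbb E_n[a(X^\top v)^2]\ge c\|v\|_2^2-C\eta^2\|v\|_1^2.$$
4. *For a given $\xi=\xi(X,Y)$ with $\|\xi\|_{\psi_2}\le C$, we have $\|(\mathbb E_n-\mathrm E)[\xi X]\|_\infty\le C\eta$.*

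*Parts 1 and 2 remain true if one sub-Gaussian variable is appended to $X$.*

**Proof.** Sort the coordinates of $v$ by size and cut them into blocks of length $q$. The $\ell_2$ norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt q$.

Put $N_I=|I|\ln(en/|I|)$. Apply (B.1) with $x=3(N_I+qL)$ to every submatrix with rows $I$ and $q$ columns. By a union bound, wpa1 every such submatrix has operator norm at most $C\sqrt{N_I+qL}$. Summing over blocks with $q=\lceil N_I/L\rceil$ proves part 1.

For part 2, take $I$ to be the indices of the $i$ largest values, or all indices. The fourth-moment bound follows by summing the fourth powers of the bounds on the order statistics.

For part 3, apply (B.1) to $\sqrt aX$ on all sets of at most $2q$ coordinates, where $q=\lfloor\epsilon n/L\rfloor$. For a small constant $\epsilon$, all deviations are at most $1/(4K)$ wpa1. Summing over pairs of blocks gives
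$$|(\mathbb E_n-\mathrm E)[a(X^\top v)^2]|\le\frac{(\|v\|_2+\|v\|_1/\sqrt q)^2}{4K},$$
which implies the claim. Part 4 follows from Bernstein's inequality and a union bound. ∎

## References

Belloni, A., V. Chernozhukov, and Y. Wei (2016): "Post-Selection Inference for Generalized Linear Models with Many Controls," *Journal of Business & Economic Statistics*, 34.

Cai, T. T., Z. Guo, and R. Ma (2023): "Statistical Inference for High-Dimensional Generalized Linear Models with Binary Outcomes," *Journal of the American Statistical Association*, 118.

Cattaneo, M. D., M. Jansson, and X. Ma (2019): "Two-Step Estimation and Inference with Possibly Many Included Covariates," *Review of Economic Studies*, 86.

Chetverikov, D., and J. R.-V. Sørensen (2021): "Selecting Penalty Parameters of High-Dimensional M-Estimators using Bootstrapping after Cross-Validation," arXiv:2104.04716, revised version.

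Guo, Z., P. Rakshit, D. S. Herman, and J. Chen (2021): "Inference for the Case Probability in High-Dimensional Logistic Regression," *Journal of Machine Learning Research*, 22.

Javanmard, A., and A. Montanari (2014): "Confidence Intervals and Hypothesis Testing for High-Dimensional Regression," *Journal of Machine Learning Research*, 15.

Newey, W. K., and R. J. Smith (2004): "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators," *Econometrica*, 72.

Ning, Y., and H. Liu (2017): "A General Theory of Hypothesis Tests and Confidence Regions for Sparse High Dimensional Models," *Annals of Statistics*, 45.

van de Geer, S. (2018): "On Tight Bounds for the Lasso," arXiv:1804.00989.

van de Geer, S. (2019): "On the Asymptotic Variance of the Debiased Lasso," *Electronic Journal of Statistics*, 13.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014): "On Asymptotically Optimal Confidence Regions and Tests for High-Dimensional Models," *Annals of Statistics*, 42.

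Vazquez, O., and B. Nan (2023): "Debiased Lasso After Sample Splitting for Estimation and Inference in High Dimensional Generalized Linear Models," arXiv:2302.14218.

Vershynin, R. (2012): "Introduction to the Non-Asymptotic Analysis of Random Matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press.

Xia, L., B. Nan, and Y. Li (2020): "A Revisit to De-biased Lasso for Generalized Linear Models," arXiv:2006.12778.

Zhang, C.-H., and S. S. Zhang (2014): "Confidence Intervals for Low Dimensional Parameters in High Dimensional Linear Models," *Journal of the Royal Statistical Society, Series B*, 76.
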